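# Estimating the Error in Gerschgorin's Bound without a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast methods for the smallest eigenvalue of a sparse symmetric matrix, and hence for the special ("hard") case of the trust-region subproblem, start from a random vector. We give a deterministic substitute that is accurate to within a constant factor when eigenvalues are measured from Gerschgorin's lower bound EMIN.

Let $H$ have order $n$ and at most $m$ nonzeros, $m\ge n$, and fix $\tau>0$. In $O(mn^\tau)$ operations we compute a unit vector $v$ with $v^THv-\mathrm{EMIN}\le C(\lambda_{\min}(H)-\mathrm{EMIN})$, up to an inverse polynomial multiple of $\|H-\mathrm{EMIN}\cdot I\|$. The constant $C$ depends only on $\tau$.

For connected graphs with polynomially bounded integer weights, the method gives the spectral gap within a constant factor, and a cut satisfying Cheeger's inequality within a constant factor. Its main ingredient is a deterministic construction, at the same cost, of spectral sparsifiers with $O(n^{1+\tau})$ edges and relative error $n^{-c}$, where $c=c(\tau)>0$.

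AMS(MOS) Subject Classifications: 65F15, 68W25, 05C50, 90C30

Key Words: Gerschgorin's theorem, negative curvature, derandomization, spectral sparsification

## Significance and Explanation

Gerschgorin's theorem bounds the eigenvalues of a matrix after one pass over its entries, but does not tell how good the bound is. The power method can tell, provided that its starting vector is not nearly orthogonal to the eigenvector sought. A random start makes this likely. The usual way to make it certain is to try $n$ starts.

This paper constructs suitable starting vectors from the entries of the matrix, at a cost whose exponent is arbitrarily close to that of reading them. They determine the error in Gerschgorin's bound within a constant factor, with no chance of failure. The constants are very large, so the result concerns complexity rather than present practice.

## 1. Introduction

Let $H\in\mathbb R^{n\times n}$ be symmetric, and let $\varphi(s)=g^Ts+\frac12s^THs$. Gay [Gay79] calls a minimizer $s^*$ of $\varphi$ subject to $\|s\|\le\delta$ an optimal locally constrained (OLC) step. His algorithm for computing one uses two kinds of spectral information. The first is a scaled Gerschgorin bound

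$$\mathrm{EMIN}=\min_i\Big(H_{ii}-\sum_{j\ne i}|H_{ij}|\,\omega_j/\omega_i\Big)\le\lambda_{\min}(H),\tag{1.1}$$

where $\omega$ is a positive vector. The second, needed in a special case, is an approximate eigenvector for $\lambda_{\min}(H)$.

When $H$ is large and sparse, (1.1) remains cheap, but a factorization may not be. One then computes the eigenvector by the power or Lanczos method from a random start. We ask how much can be learned about $\lambda_{\min}(H)$ with certainty, at little more than the cost of (1.1).

Suppose $H$ has at most $m$ nonzeros, where $m\ge n$. Fix $\tau\in(0,1)$ and $b\ge1$, and suppose $1\le\omega_i\le n^b$. Our main result, Theorem 4.4, is a deterministic algorithm that takes $O(mn^\tau)$ operations and finds a unit vector $v$ with

$$v^THv-\mathrm{EMIN}\le C\,\big(\lambda_{\min}(H)-\mathrm{EMIN}\big)+n^{-b}\|H-\mathrm{EMIN}\cdot I\|,\tag{1.2}$$

where $C$ depends only on $\tau$. Since $v^THv\ge\lambda_{\min}(H)$, this bounds the error in (1.1) from both sides.

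At the same cost, and also deterministically, we obtain the following.

- The spectral gap of a connected graph with polynomially bounded integer weights, within a constant factor. We also find a cut of conductance $O(\sqrt\Phi)$, where $\Phi$ is the least conductance (Corollary 5.2).
- A spectral sparsifier of such a graph, with $O(n^{1+\tau})$ edges and relative error $n^{-c(\tau)}$ (Theorem 2.3).
- The norm of any symmetric matrix with at most $d$ nonzeros per row, within a factor $2d^{1/2-c(\tau)}$ (Theorem 3.4). Gerschgorin's theorem gives $d^{1/2}$.

We do not obtain $C$ close to 1. Thus we do not derandomize the computation of OLC steps to a prescribed relative accuracy. Corollary 5.1 states what does follow for such steps.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $|A|$ for the entrywise absolute value. The relation $A\preceq B$ means that $B-A$ is positive semidefinite, and $\ge$ between vectors or matrices is entrywise. Constants in $O(\cdot)$ may depend on $\tau$ and $b$. We assume that $n$ is large in terms of $\tau$ and $b$, since dense methods handle bounded $n$. The proofs are written in exact arithmetic, but they make no use of long numbers; see the end of §4.

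In §2 we choose signs that make a sparse matrix small, and use them to sparsify graphs. In §3 we find starting vectors by alternately squaring, splitting and sparsifying a matrix. We prove (1.2) in §4 and give its consequences in §5.

Kuczyński and Woźniakowski [KucW92] analyzed the random start, and Hazan and Koren [HazK16] used randomized eigenvector computations to approximate OLC steps in nearly linear time. The evident deterministic alternatives are dense methods and a start from every coordinate vector. Both take at least quadratic time. The deterministic algorithms of [BhaDMRSW24] and [Fas26] take nearly quadratic time and concern matrices with bounded entries and singular values of order $n$.

For graphs, the closest result is that of Chuzhoy, Gao, Li, Nanongkai, Peng and Saranurak [ChuGLNPS20]. In deterministic time $O(m^{1+\tau})$ they approximate conductance, and construct spectral sparsifiers, within a power of $\log n$ that depends on $\tau$. We use their expander decomposition. Deterministic sparsifiers with small relative error go back to Batson, Spielman and Srivastava [BatSS12]. Those have far fewer edges than ours, but the constructions known to us take at least quadratic time. We know of no earlier deterministic subquadratic algorithm that finds the spectral gap within a constant factor, even for 3-regular graphs. Other borrowed ideas are credited where they are used.

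## 2. Choosing Signs

We begin with a form of Spencer's hyperbolic cosine rule [Spe77].

**Lemma 2.1.** Suppose vectors $v_1,v_2,\ldots\in\mathbb R^N$ are presented in turn, each possibly depending on the signs already chosen. Suppose that $\sum_t v_t(i)^2\le V$ for every $i$, whatever the choices. Then we can choose signs $\sigma_t$, with $O(1)$ operations per nonzero component, so that
$$\Big\|\sum_t\sigma_tv_t\Big\|_\infty\le\sqrt{2V\ln(4N)}.$$

*Proof.* Let $y_i$ and $r_i$ be the current sums of $\sigma_tv_t(i)$ and $v_t(i)^2$. For $\beta>0$, put $\Psi=\sum_i\cosh(\beta y_i)e^{-\beta^2r_i/2}$. Averaging over the next sign multiplies term $i$ by $\cosh(\beta v_t(i))e^{-\beta^2v_t(i)^2/2}\le1$. Choosing the better sign therefore keeps $\Psi\le N$, and we allow $\Psi\le2N$ to leave room for rounding. Then $|y_i|\le\beta^{-1}\ln(4N)+\beta V/2$, and we take the best $\beta$. ■

The next theorem reduces the choice of signs for a matrix to Lemma 2.1. It combines two devices: the Cauchy–Schwarz pairing used in refuting random formulas (see e.g. [FriGK05]), and the repeated bucketing of Blum, Kalai and Wasserman [BluKW03] and Wagner [Wag02].

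Given integers $B$ and $h$, divide $\{1,\ldots,B^h\}$ into consecutive intervals of length $B^{h-\ell}$. We call these the *intervals of level* $\ell$, for $0\le\ell\le h$.

**Theorem 2.2.** For each $\tau\in(0,1)$ there is $c>0$ such that the following holds for large $N$. Let $(i_t,j_t)$, $t=1,\ldots,m$, be pairs of indices in $\{1,\ldots,N\}$, with $m\le N^2$. Suppose each index occurs at most $\Delta$ times among the $i_t$ and at most $\Delta$ times among the $j_t$, where $\Delta\ge N^\tau$. In $O(mN^\tau)$ operations we can choose signs $\sigma_t$ so that
$$S=\sum_t\sigma_te_{i_t}e_{j_t}^T$$
has $\|S\|\le\Delta N^{-c}$, and every row sum and column sum of $S$ has magnitude at most $\Delta N^{-c}$.

*Proof.* Put
$$h=\lceil2/\tau\rceil,\quad B=\lceil N^{\tau/2}\rceil,\quad q=\lfloor N^{\tau/(8h)}\rfloor,\quad R=(4q)^h,\quad \Delta_\ell=q^\ell\Delta .$$
Note that $R=O(N^{\tau/8})$.

Before choosing any signs, we construct lists of *terms* of levels $0,\ldots,h$. A term has a row $i$, a column $j$, and a support $T\subseteq\{1,\ldots,m\}$. It stands for the matrix $(\prod_{t\in T}\sigma_t)e_ie_j^T$. Let $S_\ell$ be the sum of the terms of level $\ell$. These terms will have three properties.

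(i) Each row and each column has at most $\Delta_\ell$ terms.

(ii) The row and column of a term lie in the same interval of level $\ell$.

(iii) Each support has $2^\ell$ members, and each $t$ lies in at most $(2q)^\ell$ supports.

The terms of level 0 are the given pairs, with supports $\{t\}$, so $S_0=S$.

To pass from level $\ell$ to level $\ell+1$, sort the terms into buckets. Two terms share a bucket if they have the same column and their rows lie in the same interval of level $\ell+1$. By (ii), each column has at most $B$ buckets.

By (iii), a support meets at most $R$ supports, counting itself. Among any $qR$ terms we can thus greedily find $q$ with pairwise disjoint supports. Remove such *groups* from each bucket until fewer than $qR$ terms remain.

For each ordered pair of distinct terms in a group, with rows $i,i'$ and supports $T,T'$, create a term of level $\ell+1$ with row $i$, column $i'$ and support $T\cup T'$. Each old term is the first member of at most $q-1$ pairs and the second member of at most $q-1$. Hence (i)–(iii) persist. There are at most $mq^h$ terms per level, so the construction takes $O(mq^hR\log N)$ operations.

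We now compare $S_\ell$ with $S_{\ell+1}$ for arbitrary signs. Write $S_\ell=S'+S''$, where $S'$ collects the grouped terms. The matrix $S''$ has at most $BqR=O(N^{3\tau/4})$ terms per column and $\Delta_\ell$ per row. Thus
$$\|S''\|\le\sqrt{BqR\,\Delta_\ell}\le\Delta_\ell\,q^{-1/2}.$$

Given $z$ and a group $\Gamma$, let $z_\Gamma$ be the sum, over the terms of $\Gamma$, of the sign of the term times the component of $z$ in its row. Each column has at most $\Delta_\ell/q$ groups. The Cauchy–Schwarz inequality, followed by expansion of the squares, gives
$$\|S'^Tz\|^2\le\frac{\Delta_\ell}{q}\sum_\Gamma z_\Gamma^2\le\frac{\Delta_\ell}{q}\big(\Delta_\ell\|z\|^2+z^TS_{\ell+1}z\big).$$
Consequently $x_\ell=\max\{\|S_\ell\|/\Delta_\ell,\ 1/q\}$ satisfies
$$x_\ell\le\sqrt{1/q+x_{\ell+1}}+q^{-1/2}\le3\sqrt{x_{\ell+1}},$$
and so
$$\|S\|\le9\Delta\,x_h^{2^{-h}}.\tag{2.1}$$

By (ii), $S_h$ is diagonal. Assign each of its terms to the largest member of its support. The diagonal of $S_h$ is then $\sum_t\sigma_tv_t$, where $v_t$ depends only on $\sigma_1,\ldots,\sigma_{t-1}$. Properties (i) and (iii) give $|v_t(i)|\le R$ and $\sum_t|v_t(i)|\le\Delta_h$.

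Append $e_{i_t}$ and $e_{j_t}$ to $v_t$, to record the row and column sums of $S$, and apply Lemma 2.1 with $V=R\Delta_h$. All $3N$ resulting sums have magnitude at most
$$\sqrt{2R\Delta_h\ln(12N)}=O\big(\Delta N^{-3\tau/8}\sqrt{\log N}\big)\le\Delta/q.$$
Thus $x_h=1/q$, and (2.1) proves the theorem with $c=\tau/(9h2^h)$. ■

The Laplacian $\Lambda$ of a graph with edge weights $w_{ij}>0$ is defined by $z^T\Lambda z=\sum_{\{i,j\}}w_{ij}(z_i-z_j)^2$. The conductance of a cut is its weight divided by the smaller of the total degrees of its two sides. The conductance of a graph is the least conductance of a cut. We need two known results.

*Expander decomposition* [ChuGLNPS20]. Fix $\tau>0$. Given a simple unweighted graph with $m\ge3$ edges, a deterministic algorithm taking $O(m^{1+\tau})$ operations partitions its vertices so that at most half the edges join different parts. Each part with more than one vertex induces a graph of conductance $\Omega((\log m)^{-p})$, where $p$ depends only on $\tau$.

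*Cheeger's inequality* [Chu97]. Suppose a graph has conductance $\Phi$ and degrees $d_i$, and let $\bar z$ be the degree-weighted mean of $z$. Then
$$\sum_id_i(z_i-\bar z)^2\le2\Phi^{-2}z^T\Lambda z.\tag{2.2}$$

Spielman and Teng [SpiT11] sparsify a graph by sampling edges within expanders. Theorem 2.2 can replace the sampling.

**Theorem 2.3.** For each $\tau\in(0,1)$ there is $c>0$ with the following property. Let a graph have $n$ vertices, $m$ edges, and positive weights at most $n^b$, with $b$ fixed. In $O((m+n)n^\tau)$ operations we can deterministically find a reweighted subgraph with $O(n^{1+\tau})$ edges whose Laplacian satisfies
$$(1-n^{-c})\Lambda-n^{-b}I\preceq\tilde\Lambda\preceq\Lambda.\tag{2.3}$$
If the weights are integers, the term $n^{-b}I$ may be omitted.

*Proof.* Rounding the weights down to multiples of $n^{-b-2}$ accounts for the additive term. We may therefore assume polynomially bounded integer weights. By treating each of their $O(\log n)$ binary digits separately, we may assume that the graph is simple and unweighted.

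We describe one round, which at least halves the number of edges still to be treated. Apply the expander decomposition, then apply it to the edges between parts, and so on. (If at most two edges remain, take each by itself.) This partitions the edges into graphs $X$ of conductance at least $\Phi=(\log n)^{-O(1)}$. Each vertex belongs to $O(\log n)$ of these graphs.

Let $\Delta=\lceil n^{\tau/2}\rceil$, and let $d_i^X$ be the degree of $i$ in $X$. Move to the output every edge of $X$ that has an endpoint with $d_i^X<\Delta$. There are $O(n\Delta\log n)$ such edges in all.

Replace each other vertex of $X$ by $\lceil d_i^X/\Delta\rceil\le2d_i^X/\Delta$ copies, each receiving at most $\Delta$ of its edges. Use different copies for different $X$. There are at most $N=n^2$ copies. Orient the remaining edges arbitrarily, and apply Theorem 2.2 with $\tau/4$ in place of $\tau$. Call its constant $c_1$.

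Given $z$, let $\hat z$ equal $z_i-\bar z_X$ on the copies of $i$ in $X$, where $\bar z_X$ is the degree-weighted mean in $X$. Expanding the squares and using both conclusions of Theorem 2.2, we obtain
$$\Big|\sum_{\{i,j\}}\sigma_{ij}(z_i-z_j)^2\Big|\le4\Delta N^{-c_1}\|\hat z\|^2\le8N^{-c_1}\sum_X\sum_id_i^X(z_i-\bar z_X)^2.$$
By (2.2), this is at most $16N^{-c_1}\Phi^{-2}z^T\Lambda z\le n^{-c_1}z^T\Lambda z$.

Delete the edges of the more frequent sign and double the weights of the others. This changes $z^T\Lambda z$ by plus or minus the sum just bounded. The surviving edges have equal weights, so we may repeat the round on them.

After $O(\log n)$ rounds no edges remain to be treated. The total relative error is $O(n^{-c_1}\log n)$, and the output, over all binary digits, has $O(n\Delta\log^3n)$ edges. Scaling its weights down slightly gives (2.3) with $c=c_1/2$. ■

## 3. Finding a Starting Vector

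Fix $\omega$ with $1\le\omega_i\le n^b$, let $\Omega=\mathrm{diag}(\omega)$, and put
$$\gamma(A)=\max_i\,(|A|\omega)_i/\omega_i .$$
For symmetric $A$, Gerschgorin's theorem gives $\|A\|\le\gamma(A)$.

We must approximate sums of rank-one matrices without forming them. The next lemma is a signed, weighted form of the derandomized square of Rozenman and Vadhan [RozV05]; compare the product graphs of [KynLPSS16].

**Lemma 3.1.** Let $a$ have $s$ nonzeros, and let $0<\eta<1$. In $O(s\eta^{-17})$ operations we can list the nonzeros of a symmetric matrix $F$ such that each nonzero $F_{ij}$ has $F_{ij}a_ia_j>0$, and
$$\sum_j|F_{ij}|=|a_i|\,\|a\|_1,\qquad \pm(F-aa^T)\preceq\eta\big(\|a\|_1\mathrm{diag}|a|-aa^T\big).$$

*Proof.* Let $q=\lceil\sqrt s\rceil^2$. The alias method [Vos91] writes $a=a^1+\cdots+a^q$ in linear time, where each $a^r$ has at most two nonzeros, agrees with $a$ in sign, and has $\|a^r\|_1=\|a\|_1/q$.

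The Gabber–Galil graph on $q$ vertices is 8-regular, and its nontrivial eigenvalues have magnitude at most $5\sqrt2$ [HooLW06, §8]. A power of its normalized adjacency matrix is a symmetric doubly stochastic matrix $X$ with $O(\eta^{-17})$ nonzeros per row and nontrivial eigenvalues of magnitude at most $\eta$. Put
$$F=q\sum_{r,r'}X_{rr'}\,a^r(a^{r'})^T.$$
The claims about signs and row sums are immediate. With $t_r=z^Ta^r$,
$$|z^T(F-aa^T)z|\le\eta\big(q\|t\|^2-(a^Tz)^2\big).$$
Finally, Cauchy–Schwarz gives $q\|t\|^2\le\|a\|_1\sum_i|a_i|z_i^2$. ■

**Lemma 3.2.** There is $c=c(\tau)\in(0,1)$ such that the following holds with $\epsilon=n^{-c}$ and with $\zeta\le\epsilon/4$ any fixed negative power of $n$. Let vectors $u_r$ have $m$ nonzeros in all. Put
$$M=\sum_ru_ru_r^T,\qquad \bar M=\sum_r|u_r||u_r|^T,$$
and suppose $\bar M\omega\le\omega$. In $O((m+n)n^{2\tau})$ operations we can find a symmetric $\tilde M$ with $O(n^{1+\tau})$ nonzeros, vanishing wherever $\bar M$ has an off-diagonal zero, such that
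$$\gamma(\tilde M)\le1,\qquad\|\tilde M-M\|\le\epsilon.\tag{3.1}$$
If moreover all $u_r\ge0$ and $M\omega=\omega$, then $\tilde M\ge0$, $\tilde M\omega=\omega$, and
$$\pm(\tilde M-M)\preceq\epsilon(I-M)+\zeta I.\tag{3.2}$$

*Proof.* Take $c$ less than both $\tau/17$ and the constant of Theorem 2.3, and let $\eta=\epsilon/4$. Apply Lemma 3.1 to each $\Omega u_r$, and let $Q$ be the sum of the results. It has $O(mn^\tau)$ nonzeros. Row $i$ of $|Q|$ sums to at most $\omega_i(\bar M\omega)_i\le\omega_i^2$, and
$$\pm(Q-\Omega M\Omega)\preceq\eta\,\Omega(I-M)\Omega.\tag{3.3}$$

Split $Q=Q^+-Q^-$ into its entrywise positive and negative parts. Let $\Lambda^\pm$ be the Laplacian whose weights are the off-diagonal entries of $Q^\pm$. Apply Theorem 2.3, with its $b$ sufficiently large, and put
$$\tilde Q^\pm=Q^\pm+\Lambda^\pm-\tilde\Lambda^\pm,\qquad\tilde M=\Omega^{-1}(\tilde Q^+-\tilde Q^-)\Omega^{-1}.$$
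The off-diagonal entries of $\tilde Q^\pm$ are the weights of the sparsifier. Since $\tilde\Lambda^\pm\preceq\Lambda^\pm$, its diagonal is nonnegative. It has the same row sums as $Q^\pm$, so $\gamma(\tilde M)\le1$. Also
$$0\preceq\tilde Q^\pm-Q^\pm\preceq\eta\Lambda^\pm+\zeta I,\qquad \Lambda^\pm\preceq2\Omega^2.$$
With (3.3), this yields $\|\tilde M-M\|\le3\eta+\zeta\le\epsilon$.

In the second case $Q^-=0$ and the row sums of $Q$ equal $\omega_i^2$. Hence $\tilde M\ge0$ and $\tilde M\omega=\omega$. Furthermore $\Lambda^+=\Omega^2-Q\preceq(1+\eta)\Omega(I-M)\Omega$, which gives (3.2). ■

From now on $c$ and $\epsilon$ are those of Lemma 3.2. The following search takes the place of the random start.

**Theorem 3.3.** There is $\kappa=\kappa(\tau)\in(0,c)$ with the following property. Let $A$ be symmetric with at most $m$ nonzeros, $m\ge n$, and let $\gamma(A)\le1$. A deterministic search taking $O(mn^{3\tau})$ operations either fails or returns a unit vector $z$ with $\|Az\|\ge\sqrt\epsilon$. It does not fail if $\|A\|\ge n^{-\kappa}$.

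*Proof.* Let $\theta=\sqrt\epsilon$, $B=\lfloor1/(4\theta)\rfloor$ and $h=\lceil3/c\rceil$, so that $B^h\ge n$. We construct symmetric matrices $A_0=A,A_1,\ldots,A_h$. Each has $\gamma(A_\ell)\le1$ and is block diagonal with respect to the intervals of level $\ell$.

Column $j$ of $A_\ell$ is supported in one interval of level $\ell$. Split it into pieces $a_{jJ}$, one for each of the $B$ subintervals $J$ of level $\ell+1$. Put
$$p_{jJ}=\frac{|a_{jJ}|^T\omega}{\omega_j}+\frac1B,\qquad M_\ell=\sum_{j,J}\frac{a_{jJ}a_{jJ}^T}{p_{jJ}}.$$
The matrix $M_\ell$ is positive semidefinite and block diagonal at level $\ell+1$. Since $\sum_Jp_{jJ}\le2$, Cauchy–Schwarz gives
$$A_\ell^2\preceq2M_\ell.\tag{3.4}$$
Since $p_{jJ}\ge1/B$, every $y$ supported in a single interval of level $\ell+1$ satisfies
$$y^TM_\ell y\le B\|A_\ell y\|^2.\tag{3.5}$$
Since $|a_{jJ}|^T\omega/p_{jJ}\le\omega_j$, we have $\bar M_\ell\omega\le|A_\ell|\omega\le\omega$. We may therefore define $A_{\ell+1}=\tilde M_\ell$ by Lemma 3.2.

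The matrix $A_h$ is diagonal. The search fails if $\|A_h\|<\theta$. By (3.1) and (3.4), the numbers $x_\ell=\max\{\|A_\ell\|,\theta\}$ satisfy $x_\ell\le2\sqrt{x_{\ell+1}}$. Failure thus implies
$$\|A\|\le4\theta^{2^{-h}}<n^{-\kappa},\qquad\text{where }\kappa=c\,2^{-h-2}.$$

Otherwise some coordinate vector $z$ has $\|A_hz\|\ge\theta$, and we work backward. Suppose that $z$ is a unit vector supported in one interval of level $\ell+1$, with $\|A_{\ell+1}z\|\ge\theta$. Compute $y=M_\ell z$ from the pieces $a_{jJ}$. It is supported in the same interval, and $\|y\|\ge\theta-\epsilon\ge\theta/2$. Because $M_\ell$ is positive semidefinite,
$$\|y\|^4=(z^TM_\ell y)^2\le(z^TM_\ell z)(y^TM_\ell y)\le\|y\|\;y^TM_\ell y.$$
Now (3.5) gives $\|A_\ell y\|^2\ge\frac{\theta}{2B}\|y\|^2\ge\theta^2\|y\|^2$. Replace $z$ by $y/\|y\|$, and continue down to level 0.

There are $O(1)$ levels, and each $A_\ell$ has $O(mn^\tau)$ nonzeros. This gives the operation count. ■

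A first consequence is an improvement on Gerschgorin's bound for the norm.

**Theorem 3.4.** For each $\tau\in(0,1)$ there is $\beta>0$ with the following property. Given a symmetric $A$ with at most $m$ nonzeros, $m\ge n$, we can deterministically compute in $O(mn^\tau)$ operations a number $U$ with
$$\|A\|\le U\le2\|A\|^\beta\gamma(A)^{1-\beta}.$$
If all $\omega_i=1$ and $A$ has at most $d$ nonzeros per row, then $U\le2d^{(1-\beta)/2}\|A\|$.

*Proof.* Assume $A\ne0$, scale so that $\gamma(A)=1$, and write $\|A\|=n^{-x}$. Let $J=\lceil\log_2\log_2n\rceil$. Starting from $A^{(0)}=A$, obtain $A^{(j+1)}$ by applying Lemma 3.2 to the columns of $A^{(j)}$. By induction, $\|A^{(j)}-A^{2^j}\|\le(2^j-1)\epsilon$.

Run the search on each $A^{(j)}$ with $j\le J$. It succeeds whenever $2^jx\le\kappa/2$. If it returns $z$, then $\|A^{2^j}z\|\ge\sqrt\epsilon-2^j\epsilon\ge1/n$. One of the vectors $y=A^iz$, $0\le i<2^j$, therefore has $\|Ay\|\ge n^{-2^{-j}}\|y\|$.

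Let $\rho$ be the largest ratio $\|Ay\|/\|y\|$ among these vectors and the coordinate vectors. If $x\le\kappa/2$, the largest $j\le J$ with $2^jx\le\kappa/2$ gives $\rho\ge\min\{\|A\|^{4/\kappa},\frac12\}$. If $x>\kappa/2$, a coordinate vector gives $\rho\ge\|A\|/\sqrt n\ge\|A\|^{1+1/\kappa}$. In both cases
$$\tfrac12\|A\|^{4/\kappa}\le\rho\le\|A\|.$$
Take $\beta=\kappa/4$ and $U=(2\rho)^\beta$. The cost is $O(mn^{4\tau})$, and we replace $\tau$ by $\tau/4$. The last assertion follows from $\gamma(A)\le\sqrt d\,\|A\|$. ■

## 4. (Near) Singularity in $H-\mathrm{EMIN}\cdot I$

Theorem 3.4 says nothing when Gerschgorin's bound is nearly exact. We must then square about $\log n$ times, and we need the relative error bound (3.2).

Let $L$ be symmetric and satisfy
$$L_{ii}\omega_i\ge\sum_{j\ne i}|L_{ij}|\omega_j\quad\text{for all }i,\tag{4.1}$$
as $L=H-\mathrm{EMIN}\cdot I$ does. We treat two problems together.

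(a) Approximate the smallest eigenvalue $\lambda$ of $L$.

(b) Given also that $L\omega=0$ and $L_{ij}\le0$ for $i\ne j$, approximate the smallest eigenvalue $\lambda$ of $L$ on the orthogonal complement of $\omega$.

Assume $L\neq0$ and scale it so that $\max_iL_{ii}=\frac12$. Then $\frac12\le\|L\|\le1$.

In case (b), let $W=I-L$ and $\Pi=I-\omega\omega^T/\|\omega\|^2$.

In case (a), we use the standard double cover. Split $I-L=Y^+-Y^-$ into its entrywise positive and negative parts. By (4.1), there is a diagonal $E\ge0$ with $(Y^++Y^-+2E)\omega=\omega$. Let
$$W=\begin{pmatrix}Y^++E&Y^-+E\\Y^-+E&Y^++E\end{pmatrix},\qquad\Pi=\frac12\begin{pmatrix}I&-I\\-I&I\end{pmatrix},$$
and replace $\omega$ by $(\omega,\omega)$ and $n$ by $2n$. On vectors $(v,-v)$, the matrix $W$ acts as $I-L$. On vectors $(v,v)$ it acts as $Y^++Y^-+2E$. This last matrix has diagonal at least $\frac12$, so it is positive semidefinite by Gerschgorin's theorem.

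In both cases,
$$W\ge0,\qquad W\omega=\omega,\qquad0\preceq W\preceq I,\qquad\Pi W=W\Pi,$$
and $\lambda$ is the smallest eigenvalue of $I-W$ on the range of $\Pi$.

Let $K=\lceil(b+1)\log_2n\rceil$, and choose the $\zeta$ of Lemma 3.2 so that $\zeta\le4^{-K}\epsilon$. Put $P_0=W$, and obtain $P_{k+1}$ by applying that lemma to the columns of $P_k$. Then $P_k\ge0$, $P_k\omega=\omega$, $\|P_k\|\le1$, and
$$\pm(P_{k+1}-P_k^2)\preceq\epsilon(I-P_k^2)+\zeta I.\tag{4.2}$$
Chains of this kind, with random sparsifiers, are due to Peng and Spielman [PenS14]. The next lemma adapts an argument of [CheCLPT15].

**Lemma 4.1.** Let $W_k=W^{2^k}$ and $\epsilon'=3K\epsilon$. Then $\|P_k-W_k\|\le\epsilon'$ for $k\le K$.

*Proof.* We show by induction that
$$\pm(P_k-W_k)\preceq\epsilon_k(I-W_k)+4^k\zeta I,\qquad\epsilon_k=(1+\epsilon)^k-1.\tag{4.3}$$
This suffices, since $\epsilon_k\le2K\epsilon$. For symmetric $P$ with $\|P\|\le1$, define
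$$f_P(z,y)=\tfrac12(z+y)^T(I-P)(z+y)+\tfrac12(z-y)^T(I+P)(z-y).$$
This equals $\|z\|^2+\|y\|^2-2z^TPy$. Its minimum over $\|y\|\le\|z\|$ is $z^T(I-P^2)z$, attained at $y=Pz$.

Since $I-W_k\preceq I+W_k$, (4.3) implies that for $\|y\|\le\|z\|$,
$$|f_{P_k}-f_{W_k}|\le\epsilon_kf_{W_k}+2\cdot4^k\zeta\|z\|^2.$$
Minimizing over $y$ gives
$$\pm(P_k^2-W_{k+1})\preceq\epsilon_k(I-W_{k+1})+2\cdot4^k\zeta I.$$
Combining this with (4.2) gives the relative error $\epsilon_k+\epsilon(1+\epsilon_k)=\epsilon_{k+1}$ and the additive error $2(1+\epsilon)4^k\zeta+\zeta\le4^{k+1}\zeta$. ■

In case (a), put $G_k=\frac12\Pi P_k\Pi$. In case (b), we have $\Pi P_k\Pi=P_k-M$ with $M=\omega\omega^T/\|\omega\|^2$, and we put $G_k=\frac12(P_k-\tilde M)$, using Lemma 3.2. In both cases $G_k$ is symmetric, has $O(mn^\tau)$ nonzeros, and satisfies
$$\gamma(G_k)\le1,\qquad\|2G_k-\Pi W_k\|\le\epsilon+\epsilon'.\tag{4.4}$$

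Let $J=\lceil\log_2\log_2n\rceil$. Note that $K\epsilon'$ and $2^J\epsilon'$ are $o(\sqrt\epsilon)$.

**Lemma 4.2.** Let $0\le\ell\le K-J$. If $2^\ell\lambda\le\kappa/8$, the search of Theorem 3.3 succeeds on $G_{\ell+J}$. Whenever it succeeds, $O(\log n)$ further matrix–vector products yield a unit vector $v$ in the range of $\Pi$ with
$$v^T(I-W)v\le54\cdot2^{-\ell}.$$

*Proof.* For $\lambda\le\frac12$ we have $1-\lambda\ge2^{-2\lambda}$. Also $2^J\le2\log_2n$. The hypothesis on $\lambda$ therefore gives
$$\|\Pi W_{\ell+J}\|=(1-\lambda)^{2^{\ell+J}}\ge n^{-4\lambda2^\ell}\ge n^{-\kappa/2}.$$
By (4.4), $\|G_{\ell+J}\|\ge n^{-\kappa}$, so the search succeeds.

Suppose it returns $z$, and let $T=\Pi P_\ell\Pi$. Lemma 4.1 gives $\|T^{2^J}-\Pi W_{\ell+J}\|\le2^J\epsilon'$. Hence
$$\|T^{2^J}z\|\ge2\sqrt\epsilon-\epsilon-(2^J+1)\epsilon'\ge1/n\ge2^{-2^J}.$$
One of the vectors $T^iz$, $0\le i<2^J$, thus normalizes to a unit vector $y$ with $\|Ty\|\ge\frac12$.

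Put $x_\ell=y$, and $x_i=P_ix_{i+1}$ for $i=\ell-1,\ldots,0$. Then $\|x_0-W^{2^\ell-1}y\|\le\ell\epsilon'$, so
$$\|\Pi x_0\|\ge\|\Pi W_\ell y\|-\ell\epsilon'\ge\tfrac12-(\ell+1)\epsilon'\ge\tfrac13.\tag{4.5}$$

Let $r_i=x_i^T(I-P_i)x_i$. By Lemma 4.1, the eigenvalues $p$ of $P_i$ lie in $[-\frac12,1]$. On this interval $p^2(1-p)\le\frac12(1-p^2)$. Using (4.2) and $\|x_{i+1}\|\le1$, we get
$$r_i\le\tfrac12x_{i+1}^T(I-P_i^2)x_{i+1}\le\frac{r_{i+1}+\zeta}{2(1-\epsilon)}.$$
Since $r_\ell\le2$, $(1-\epsilon)^{-K}\le2$ and $\zeta\le2^{-\ell}$, it follows that $r_0\le6\cdot2^{-\ell}$.

Take $v=\Pi x_0/\|\Pi x_0\|$. The claim follows from (4.5), because $\Pi$ commutes with the positive semidefinite matrix $I-W$. ■

The whole method is as follows.

**Algorithm 4.3:**

> Form $W$ and $\Pi$, and let $v$ be any unit vector in the range of $\Pi$.
>
> Compute $P_1,\ldots,P_K$.
>
> For $\ell=0,1,\ldots,K-J$:
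>
> > Form $G_{\ell+J}$ and run the search of Theorem 3.3 on it.
> >
> > If the search succeeds, compute the vector of Lemma 4.2. Replace $v$ by it if this reduces $v^T(I-W)v$.
>
> In case (b), return $v$. In case (a), return the first half of $v$, normalized.

**Theorem 4.4.** For each $\tau\in(0,1)$ there is $C\ge2$ with the following property. Fix $b\ge1$. Let $L$ be a symmetric matrix of order $n$ with at most $m$ nonzeros, $m\ge n$, satisfying (4.1) for a given $\omega$ with $1\le\omega_i\le n^b$. In either case (a) or case (b), a deterministic algorithm taking $O(mn^\tau)$ operations returns a unit vector $v$ with
$$\lambda\le v^TLv\le C\lambda+n^{-b}\|L\|.$$
In case (b), $v$ is orthogonal to $\omega$.

*Proof.* Use Algorithm 4.3 and let $C=864/\kappa$. If $\lambda>\kappa/8$, the initial vector already has $v^T(I-W)v\le1\le C\lambda$.

Otherwise take the largest $\ell\le K-J$ with $2^\ell\lambda\le\kappa/8$. Then $2^{-\ell}\le\max\{16\lambda/\kappa,\ 2^{J-K}\}$, and Lemma 4.2 gives
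$$v^TLv\le C\lambda+108\,n^{-b-1}\log_2n\le C\lambda+\tfrac12n^{-b}.$$
Recall that $\|L\|\ge\frac12$.

There are $O(\log n)$ applications of Lemma 3.2 and Theorem 3.3. Each is to a matrix with $O(mn^\tau)$ nonzeros, so the cost is $O(mn^{5\tau})$. Replacing $\tau$ by $\tau/5$ completes the proof. ■

Taking $L=H-\mathrm{EMIN}\cdot I$ gives (1.2).

Numbers with $O(\log n)$ digits suffice for these computations. After scaling, the matrices and vectors have polynomially bounded entries. Lemma 2.1 leaves room for inverse polynomial errors at each step. In Lemma 3.2 we may round the off-diagonal entries of $Q^\pm$ down and restore the row sums on the diagonal, charging the error to $\zeta$. Every vector that we normalize has length at least $1/n$.

## 5. OLC Steps and Graph Cuts

Suppose $H$ is not positive definite. Take any $\alpha>-\mathrm{EMIN}$, so that $L=H+\alpha I$ is positive definite and satisfies (4.1). Put
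$$s=-L^{-1}g,\qquad w=L^{-1}s.$$
After diagonal scaling, these are diagonally dominant systems, for which [ChuGLNPS20] gives a deterministic almost linear time solver.

If $\|s\|\ge\delta$, the optimal multiplier is at least $\alpha$, and no eigenvector is needed. Suppose instead that $\|s\|<\delta$. For every $z$,
$$\varphi(s+z)=\varphi_\alpha+\tfrac12z^TLz+\tfrac\alpha2\big(\delta^2-\|s+z\|^2\big),\qquad\varphi_\alpha=\tfrac12(g^Ts-\alpha\delta^2).\tag{5.1}$$
Thus $\varphi_\alpha$ is a lower bound on $\varphi(s^*)$ certified by Gerschgorin's theorem. As in §3 of [Gay79], we extend $s$ to the boundary.

**Corollary 5.1.** Under these assumptions, and given $s$ and $w$, we can deterministically compute in $O(mn^\tau)$ operations a step $\hat s$ with $\|\hat s\|=\delta$ and
$$\varphi(\hat s)-\varphi_\alpha\le2C\big(\varphi(s^*)-\varphi_\alpha\big)+n^{-b}\delta^2\|L\|.$$

*Proof.* Let $v$ come from Theorem 4.4, with its sign chosen so that $s^Tv\ge0$. Let $\hat s$ be the better of the boundary points $s+\sigma v$ and $s+\sigma'w$, where $\sigma,\sigma'>0$. Omit the second point if $s=0$.

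Since $H$ is not positive definite, Theorem 2.1 of [Gay79] shows that we may take $\|s^*\|=\delta$. (If the multiplier is zero, add a null vector of $H$.) Put
$$z=s^*-s,\qquad r=\delta^2-\|s\|^2=2s^Tz+\|z\|^2,\qquad e=\varphi(s^*)-\varphi_\alpha=\tfrac12z^TLz.$$

If $\|z\|^2\ge r/2$, then $e\ge r\lambda_{\min}(L)/4$. Since $\sigma^2\le r$, (5.1) gives
$$\varphi(s+\sigma v)-\varphi_\alpha\le\tfrac12r\,v^TLv\le2Ce+n^{-b}\delta^2\|L\|.$$

Otherwise $s^Tz\ge r/4$. The inequality $(s^Tz)^2\le(s^Tw)(z^TLz)$ then gives $e\ge r^2/(32\,s^Tw)$. Since $2\sigma's^Tw\le r$,
$$\varphi(s+\sigma'w)-\varphi_\alpha=\tfrac12\sigma'^2s^Tw\le\frac{r^2}{8\,s^Tw}\le4e.\qquad■$$

**Corollary 5.2.** Fix $\tau$ and $b$. Let a connected graph have $n\ge2$ vertices, $m$ edges, and positive integer weights at most $n^b$. Let $\Phi$ be its conductance and $\lambda_2$ the second smallest eigenvalue of its normalized Laplacian. In $O(mn^\tau)$ operations we can deterministically compute a number $\rho$ with $\lambda_2\le\rho\le(C+2)\lambda_2$, and a cut of conductance at most $2\sqrt{(C+2)\Phi}$.

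*Proof.* The normalized Laplacian $L$ falls under case (b), with $\omega_i$ the square root of the degree of $i$. We have $\|L\|\le2$ and $\Phi\ge n^{-b-2}$, and also $\Phi^2/2\le\lambda_2\le2\Phi$ [Chu97].

Apply Theorem 4.4 with $2b+5$ in place of $b$, and let $\rho=v^TLv$. The additive error is at most $2\lambda_2$. By the constructive form of Cheeger's inequality, one of the cuts obtained by thresholding $v_i/\omega_i$ has conductance at most $\sqrt{2\rho}$. ■

Our proof gives a constant $C$ that is doubly exponential in $1/\tau$, and we have not implemented the method. The main question left open is whether $C$ can be brought arbitrarily close to 1 at the same cost. If so, one could deterministically approximate $\lambda_{\min}(H)$ to any fixed fraction of $\|H\|$, in $O(n^{1+\tau})$ operations, for every symmetric $H$ with a bounded number of nonzeros per row.
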